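\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\bf\Large Minimax Rates for Conservative Counterfactual Curves}\\
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
A subject's conservative counterfactual curve is the curve through the observed point under the flattest joint law with the identified marginals. For a real outcome it is a quantile curve. We find how well it can be estimated when the outcome is multivariate and flatness is measured by mean squared slope. Suppose that the outcome lies in the $k$-dimensional torus, $k\ge2$, and that the counterfactual densities are bounded below, $\beta$-H\"older with $\beta>1$, and Lipschitz in the dose in the $\infty$-Wasserstein distance. If the propensity score is known, or the nuisance functions are estimated well enough, then up to logarithmic factors the minimax rate is
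$$
n^{-\frac{\beta+1}{3\beta+k+1}}+n^{-\frac{2\beta}{5\beta+2k+1}}.
$$
The first term is the cost of estimating the marginals. The second dominates when $\beta<2+\sqrt{2k+5}$. It comes from loops in the marginals that are too small to detect but that move subjects steadily. If only $M$ equally spaced doses are assigned, the term $M^{-\beta/(\beta+1)}$ is added. For $\beta<1$ no estimator is uniformly consistent.
}
\end{quote}

\section{Introduction}

Let $Y(a)$ be the outcome that a subject would have at dose $a\in[0,1]$. We see a single point $(A,Y)$ of this curve. The data identify the law $P_a$ of each $Y(a)$, but not the law $J$ of the curve. Balakrishnan, Kennedy and Wasserman (2023) proposed filling in the curve using a conservative law $J_*$, which minimizes a treatment effect among all laws with marginals $P_a$. One of their criteria is the differential effect
$$
\psi(J)=\E_J\int|Y'(a)|^2\,d\Pi(a),
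$$
where $\Pi$ is the law of $A$. For a real outcome they obtain $Y_*(b)=F_b^{-1}(F_A(Y))$, where $F_a$ is the cdf of $P_a$. Estimating $Y_*(b)$ then amounts to estimating two marginals.

For a multivariate outcome this formula cannot be applied to each coordinate, since the result need not have law $P_b$. The conservative curve is instead $Y_*(b)=\Phi_{A,b}(Y)$, where $\Phi$ is the flow of the gradient field that transports the marginals. This flow depends on every marginal between $A$ and $b$. How accurately can it be estimated?

We answer this question for outcomes in the torus of dimension $k\ge2$. We assume that the densities are bounded below and $\beta$-H\"older with $\beta>1$, and that $a\mapsto P_a$ is Lipschitz in the $\infty$-Wasserstein distance. The last condition holds if the subjects' true curves are uniformly Lipschitz. We make no smoothness assumption on the velocity field. With a known propensity score, or under a product condition on the nuisance errors, the minimax rate is
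\begin{equation}\label{eq::rate}
r_n=n^{-\frac{\beta+1}{3\beta+k+1}}+n^{-\frac{2\beta}{5\beta+2k+1}}
\end{equation}
up to a factor $\log^4n$ (Theorems \ref{thm::upper} and \ref{thm::lower}). The upper bound is uniform over subjects and doses, and the lower bound holds for the average error.

The first term is what one would guess. A smooth transport map is estimated from $nh$ observations at rate $(nh)^{-(\beta+1)/(2\beta+k)}$, and this must be balanced against the bias $h$ from pooling nearby doses. The second term has no counterpart for real outcomes, and it is the larger one when $\beta<2+\sqrt{2k+5}$. For example, if $k=\beta=2$ then the marginals can be estimated at rate $n^{-1/3}$ but the curve only at rate $n^{-4/15}$.

The estimator that attains (\ref{eq::rate}) composes polynomially many transport maps between undersmoothed density estimates. The errors of these maps add up to far more than $r_n$, and the main work is to show that they cancel. Under the same assumptions we also find the rate when only finitely many doses are assigned, and the rate for predicting the true curve when the true law is nearly conservative.

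{\bf Related Work.}
The link between minimizers of $\psi$ and gradient fields is due to Ambrosio et al.\ (2005); see also Lisini (2007) and, for real outcomes, Boubel and Juillet (2021). Minimax rates for a single transport map are given by H\"utter and Rigollet (2021) and Manole et al.\ (2024). De Lara and Ganassali (2025) discuss the path dependence of counterfactuals defined by optimal transport. The underlying curvature formula, which we use in Lemma \ref{lem::approx}, goes back to Otto (2001) and Lott (2008).

The same flow appears in trajectory inference, with time in place of dose. Schiebinger et al.\ (2019) compose estimated transport plans, and Neklyudov et al.\ (2023) and Blickhan et al.\ (2025) fit the gradient field. Lavenant et al.\ (2024) prove consistency in a diffusion model, and Yao et al.\ (2025) give rates for the marginals. The closest statistical results we know are in arXiv:2612.36014 and arXiv:2612.34155, which study minimax estimation of the velocity. In our model the velocity cannot be estimated with uniform consistency (Section \ref{section::lower}), so rates for the curves cannot be deduced from rates for the velocity.

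We borrow several techniques. Our bounds on flows use the integral of Young (1936), in the manner of Gubinelli (2004) and Catellier and Gubinelli (2016). Hiding a quadratic signal with random signs is standard for quadratic functionals (Bickel and Ritov, 1988). Kennedy et al.\ (2024) localize that device for conditional treatment effects.

{\bf Paper Outline.}
Section \ref{section::loops} explains the new term informally. Section \ref{section::background} gives the model. Section \ref{section::curve} develops the analytic tools and defines the target. The upper and lower bounds are in Sections \ref{section::inference} and \ref{section::lower}. Section \ref{section::discrete} treats discrete designs and Section \ref{section::conclusion} concludes. The appendix deals with $\beta<1$.

\section{Closed Loops}\label{section::loops}

This section is heuristic and is not used in the proofs. Let $U$ and $V$ be small functions. Suppose that, as the dose increases, the density moves along the triangle
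\begin{equation}\label{eq::triangle}
1\ \to\ 1-\Delta U\ \to\ 1-\Delta V\ \to\ 1.
\end{equation}
To first order, a subject at $y$ moves to $y+\nabla U(y)$, then to $y+\nabla V(y)$, and then back to $y$. A quantile curve would return exactly. When $k\ge2$ a second order displacement remains, equal to the divergence-free part of $D^2V\,\nabla U$.

Now confine $U$ and $V$ to a cube of side $1/\lambda$. Smoothness allows the density to change by $\epsilon=\lambda^{-\beta}$. A subject travels a distance $\epsilon/\lambda$ in each loop, so the Lipschitz condition allows $m=\lambda^{\beta+1}$ loops. Each one leaves a displacement $\epsilon^2/\lambda$, for a total of $\lambda^{-\beta}$. This is $\lambda$ times larger than the Wasserstein distance between any two of the marginals.

The displacement is unchanged if $(U,V)$ is replaced by $(-U,-V)$, so each loop can be given a random sign. The cube receives $n\lambda^{-k}$ observations, and $m$ bumps with random signs cannot be detected if $n\lambda^{-k}\epsilon^2\ll\sqrt m$. Solving for $\lambda$ gives the second term of (\ref{eq::rate}).

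\section{Background}\label{section::background}

{\bf Causal Inference.}
We observe $n$ independent copies of $(X,A,Y)$, where $X$ is a vector of confounders, $A\in[0,1]$ and $Y\in\T=\R^k/\mathbb{Z}^k$ with $k\ge2$. As in Manole et al.\ (2024), the torus is used to avoid boundary effects. Fix $L\ge2$ and assume:

\smallskip\noindent
(A1) $Y(a)$ is independent of $A$ given $X$.\\
(A2) $Y=Y(A)$.\\
(A3) The density $\pi(a|x)$ of $A$ given $X$ lies in $[1/L,L]$.
\smallskip

\noindent
Then $P_a=\int P(\cdot|x,a)\,dP(x)$. Let ${\cal J}$ be the set of laws on absolutely continuous curves with these marginals.

{\bf Smoothness.}
Let $K_\lambda$ be the kernel on $\T$ with Fourier coefficients $\rho(\omega/\lambda)$, where $\rho$ is smooth and even, equals $1$ for $|\omega|\le1$, and vanishes for $|\omega|\ge2$. Put $k_0=K_1$ and $k_j=K_{2^j}-K_{2^{j-1}}$. The H\"older--Zygmund norms are
$$
\|f\|_s=\sup_{j\ge0}2^{js}\|k_j*f\|_\infty,\qquad s\in\R.
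$$
For non-integer $s>0$ this is equivalent to the $C^s$ norm. We use the product inequalities (Bahouri et al., 2011, Chapter 2)
$$
\|fg\|_s\lesssim\|f\|_s\|g\|_\infty+\|f\|_\infty\|g\|_s\quad(s>0),\qquad
\|fg\|_s\lesssim\|f\|_t\|g\|_s\quad(-t<s\le t).
$$
For trigonometric polynomials of degree $O(\lambda)$, each derivative costs a factor $O(\lambda)$ in these norms and in $\|\cdot\|_\infty$, and $\|f\|_\infty\lesssim\lambda\|f\|_{-1}$.

The model ${\cal P}$ consists of the families $(P_a)$ whose densities $p_a$ satisfy:

\smallskip\noindent
{\bf (S1)} $p_a\ge1/L$ and $\|p_a\|_\beta\le L$.\\
{\bf (S2)} $W_\infty(P_a,P_b)\le L|a-b|$. That is, some coupling of $P_a$ and $P_b$ moves no point further than $L|a-b|$.
\smallskip

\noindent
Except in the appendix, $\beta>1$. Implied constants depend only on $(\beta,k,L)$ and on fixed orders of differentiation. The assumptions give
\begin{equation}\label{eq::lip}
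\|p_a-p_b\|_{-1}\lesssim|a-b|.
\end{equation}
Indeed, if $L|a-b|\le2^{-j}$, the coupling shows that $\|k_j*(p_a-p_b)\|_\infty$ is at most
$$
L|a-b|\,\|p_a\|_\infty\int\sup_{|z|\le2^{-j}}|\nabla k_j(y+z)|\,dy\lesssim2^j|a-b|.
$$
For larger $j$ this bound holds because the densities are bounded.

{\bf Flows.}
For a positive density $q$ and a function $f$ with integral zero, let $G_qf$ be the unique gradient $w$ on $\T$ with $-\dv(qw)=f$. The definition gives two identities, in which $\nabla\Delta^{-1}$ sends constants to zero:
\begin{align}
G_qf&=-\nabla\Delta^{-1}(f/q)-\nabla\Delta^{-1}(\nabla\log q\cdot G_qf),\label{eq::split}\\
G_{q+u}f&=G_qf+G_q\dv(u\,G_{q+u}f).\label{eq::resolvent}
\end{align}
Let $(q_a)$ be positive densities that are smooth in $y$, and continuous and piecewise linear in $a$. Their velocity is $v_a=G_{q_a}\partial_aq_a$. Their flow $\Phi^q$ solves $\partial_b\Phi^q_{a,b}=v_b\circ\Phi^q_{a,b}$ with $\Phi^q_{a,a}=\id$, and it pushes $q_a$ to $q_b$. We lift flows to $\R^k$ when taking differences.

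Write $T(q,q')$ for the flow along the straight segment from $q$ to $q'$. This is a version of the map of Moser (1965). It requires only linear elliptic equations, and $T(q',q)=T(q,q')^{-1}$. We measure error, using the distance on $\T$, by
$$
d_\infty(\Psi,\Phi)=\sup_{a,b,y}|\Psi_{a,b}(y)-\Phi_{a,b}(y)|,\qquad
d_1(\Psi,\Phi)=\iiint|\Psi_{a,b}(y)-\Phi_{a,b}(y)|\,dy\,da\,db.
$$

\section{The Conservative Curve}\label{section::curve}

Throughout, $\lambda$ is large, and
$$
\gamma=\min(\beta,3/2),\qquad\kappa=\frac{\gamma-1}4,\qquad
\alpha=\frac{\gamma-\kappa}{\gamma+1},\qquad\nu=\frac{\gamma+1-\kappa}{\gamma+1}.
$$
Note that $1/2<\alpha<\nu<1$. Call a piecewise linear family $(q_a)$ {\em regular} if each $q_a$ is a trigonometric polynomial of degree at most $4\lambda$ and
$$
q_a\ge1/C_0,\qquad\|q_a\|_\gamma\le C_0,\qquad\|q_a-q_b\|_{-1}\le C_0|a-b|,
$$
where $C_0$ is a fixed constant.

\subsection{Long Flows}

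The velocity of a regular family can have Lipschitz constant of order $\lambda$, so Gronwall's inequality is of no use. We show that the flow is nevertheless Lipschitz, uniformly in $\lambda$.

\begin{lemma}\label{lem::elliptic}
Let $q$ be a smooth density with $q\ge1/C_0$ and $\|q\|_\gamma\le C_0$. For $0\le s\le1+\kappa$ and smooth $f$ with integral zero, $\|G_qf\|_s\lesssim\|f\|_{s-1}$.
\end{lemma}

\begin{proof}
Put $w=G_qf$ and $s'=\max(s-1,-\kappa)$, so that $s'<s$ and $|s'|\le\kappa$. By (\ref{eq::split}) and the product inequality, $\|w\|_s\lesssim\|f\|_{s-1}+\|w\|_{s'}$. If the lemma failed, there would be $q_i,f_i$ with $\|w_i\|_s=1$ and $\|f_i\|_{s-1}\to0$. By compact embedding, along a subsequence $q_i\to q$ in $\|\cdot\|_{1+2\kappa}$ and $w_i\to w\ne0$ in $\|\cdot\|_{s'}$. The limit satisfies $\dv(qw)=0$ and $w=-\nabla\Delta^{-1}(\nabla\log q\cdot w)$. The second equation shows that $w$ is a continuous gradient. The first then gives $\int q|w|^2=0$, a contradiction.
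\end{proof}

\begin{lemma}\label{lem::long}
Let $(q_a)$ be regular and put $g_{ab}=G_{q_a}(q_b-q_a)$. For each $i\ge1$,
$$
\|D^i\Phi^q_{a,b}\|_\infty\lesssim\lambda^{i-1},\qquad
\|\Phi^q_{a,b}-\id-g_{ab}\|_\infty\lesssim|a-b|^{2\alpha}.
$$
\end{lemma}

\begin{proof}
By reversing the dose it suffices to treat $a\le b$.

{\em Increments.} Let $a\le t\le b\le a+h$ with $h\le1$, and put $\ell=h^{1/(\gamma+1)}$. Interpolation gives $\|q_b-q_a\|_s\lesssim\ell^{\gamma-s}$ for $-1\le s\le\gamma$. By Lemma \ref{lem::elliptic}, $\|g_{ab}\|_s\lesssim\ell^{\gamma+1-s}$ for $0\le s\le1+\kappa$. In particular,
\begin{equation}\label{eq::g1}
\|g_{ab}\|_\infty\lesssim h^\nu,\qquad\|Dg_{ab}\|_\infty\lesssim h^\alpha.
\end{equation}
By (\ref{eq::resolvent}), $g_{ab}-g_{at}-g_{tb}=-G_{q_a}\dv\{(q_t-q_a)g_{tb}\}$. Hence
\begin{equation}\label{eq::g2}
\|g_{ab}-g_{at}-g_{tb}\|_{1+\kappa}\lesssim\|q_t-q_a\|_{1+\kappa}\|g_{tb}\|_\kappa+\|q_t-q_a\|_\kappa\|g_{tb}\|_{1+\kappa}\lesssim\ell^{2\gamma-2\kappa}=h^{2\alpha}.
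\end{equation}
Next split $g_{ab}$ as in (\ref{eq::split}). The first part is $O(\ell^{\gamma-1-\kappa})$ in $\|\cdot\|_{2+\kappa}$. The second is $O(\|g_{ab}\|_{\gamma-1})=O(\ell^2)$ in $\|\cdot\|_\gamma$. Since $h^\nu=\ell^{\gamma+1-\kappa}\le\ell^2$,
\begin{equation}\label{eq::g3}
|Dg_{ab}(y)-Dg_{ab}(y')|\lesssim\ell^{2\gamma-2\kappa}+\ell^{2\gamma}\lesssim h^{2\alpha}\qquad\text{when }|y-y'|\lesssim h^\nu.
\end{equation}

The bounds (\ref{eq::g1})--(\ref{eq::g3}) also hold with $\lambda^{-i}D^ig$ in place of $g$. To see this, repeat the argument with the norms $\sum_{l\le i}\lambda^{-l}\|D^lf\|_s$. The bounds on $q$ and its increments persist because the degree is $O(\lambda)$. The product inequalities, and the bounds on $1/q$ and $\nabla\log q$, persist by the Leibniz rule. Lemma \ref{lem::elliptic} persists by induction from $\partial G_qf=G_q\partial f+G_q\dv(\partial q\,G_qf)$.

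{\em Paths.} We use the sewing inequality, which follows by repeated bisection. If $B_b-B_a-\Xi_{ab}=o(b-a)$ uniformly and $|\Xi_{ab}-\Xi_{at}-\Xi_{tb}|\le K(b-a)^{2\alpha}$, then $|B_b-B_a-\Xi_{ab}|\lesssim K(b-a)^{2\alpha}$. The first hypothesis is automatic below, since $q$ is smooth in $y$ and piecewise linear in $a$.

Let $y_t=\Phi^q_{a_0,t}(y)$, and let $[y]_\nu$ be its H\"older constant on an interval of length $h_0$. Take $\Xi_{ab}=g_{ab}(y_a)$. By (\ref{eq::g1}), (\ref{eq::g2}) and $\nu>\alpha$,
$$
|y_b-y_a-g_{ab}(y_a)|\lesssim(1+[y]_\nu)(b-a)^{2\alpha}.
$$
Thus $[y]_\nu\le C+Ch_0^{2\alpha-\nu}(1+[y]_\nu)$. A small fixed $h_0$ gives $[y]_\nu\lesssim1$, and the second claim follows.

{\em Derivatives.} Put $B^{(i)}_t=\lambda^{1-i}\int_{a_0}^tD^iv_s(y_s)\,ds$ and $Z^{(i)}_t=\lambda^{1-i}D^i\Phi^q_{a_0,t}(y)$. Sewing with $\Xi_{ab}=\lambda^{1-i}D^ig_{ab}(y_a)$ and using (\ref{eq::g1})--(\ref{eq::g3}) gives $[B^{(i)}]_\alpha\lesssim1$. By the chain rule,
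$$
dZ^{(i)}=dB^{(1)}Z^{(i)}+\sum dB^{(l)}\bigl[Z^{(i_1)},\ldots,Z^{(i_l)}\bigr],
$$
where the terms of the sum have $l\ge2$ and $i_1+\cdots+i_l=i$. Young's inequality states that $|\int_a^b(f_t-f_a)\,dB_t|\lesssim[f]_\alpha[B]_\alpha(b-a)^{2\alpha}$. Suppose that $Z^{(l)}$ is bounded in $C^\alpha$ for $l<i$. Then, on $[a,a+h_0]$,
$$
[Z^{(i)}]_\alpha\le C\bigl(1+|Z^{(i)}_a|\bigr)+Ch_0^\alpha[Z^{(i)}]_\alpha.
$$
Take $h_0$ small and iterate over $O(1/h_0)$ intervals. This bounds $Z^{(i)}$ in $C^\alpha$, and the first claim follows by induction.
\end{proof}

\subsection{Short Flows}

Let $|f|_r$ be the $C^r$ norm of the magnified function $z\mapsto f(z/\lambda)$, and define
$$
N(u)=\log\lambda\,\bigl(\lambda\|u\|_{-1}+|u|_{11/2}\bigr).
$$
For trigonometric polynomials of degree $O(\lambda)$ we have $N(u)\lesssim\lambda\log\lambda\,\|u\|_{-1}$.

\begin{lemma}\label{lem::short}
Let $q$ be a member of a regular family.

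(i) For non-integer $r>1$,
$$
|G_qf|_r\lesssim\log\lambda\,\|f\|_{-1}+\lambda^{-1}|f|_{r-1},\qquad|G_q\dv w|_r\lesssim\log\lambda\,|w|_r.
$$

(ii) There is a constant $c_0>0$ with the following property. Let $u_1,u_2,u_3$ be smooth, with integral zero and $N(u_i)\le c_0$. Put $q_x=q+\sum_it_ix_iu_i$ and $q'_x=q+\sum_it'_ix_iu_i$, where $|t_i|,|t_i'|\le1$. Then
$$
(x,z)\mapsto\lambda\,T(q_x,q'_x)(z/\lambda)-z
$$
is bounded by a constant in $C^5([-1,1]^3\times\R^k)$.
\end{lemma}

\begin{proof}
(i) Let $v=G_qf$. The coefficient $q(z/\lambda)$ is bounded below and has bounded derivatives of each order. The interior Schauder estimate on unit balls in $z$ (Gilbarg and Trudinger, 2001, Chapter 6) gives $|v|_r\lesssim\|v\|_\infty+\lambda^{-1}|f|_{r-1}$. Splitting $v$ at frequency $\lambda^2$ gives $\|v\|_\infty\lesssim\log\lambda\,\|v\|_0+\lambda^{-1}|v|_r$. Absorb the last term and apply Lemma \ref{lem::elliptic}. The second bound follows since $\|\dv w\|_{-1}\lesssim\|w\|_\infty$.

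(ii) Write a point of the segment from $q_x$ to $q'_x$ as $q+u$. By (\ref{eq::resolvent}) the velocity there is
$$
\sum_{l\ge0}{\cal K}^lG_q(q'_x-q_x),\qquad{\cal K}w=G_q\dv(uw).
$$
Allow complex $x$ with $|x_i|\le2$. By (i), $\lambda|G_q(q'_x-q_x)|_{11/2}\lesssim c_0$, and ${\cal K}$ has norm at most $1/2$ for $|\cdot|_{11/2}$ if $c_0$ is small. So the velocity in the variable $z$ is a bounded analytic function of $x$ with values in $C^{11/2}$. By Cauchy's estimates it is bounded in $C^5$ jointly in $(x,z)$. The same is then true of the displacement produced by its flow in unit time.
\end{proof}

Let ${\cal L}w=w+G_1\dv w$ denote the divergence-free part of $w$.

\begin{lemma}\label{lem::loop}
Suppose that $U,V$ are smooth, $|U|_8+|V|_8\lesssim\epsilon\lambda^{-2}$, and $\epsilon\log\lambda$ is small. Write the path (\ref{eq::triangle}) as $1-\varDelta_t$ with $\varDelta_t=\Delta\varphi_t$, where $\varphi_t$ moves linearly through $0,U,V,0$. The flow up to $t$ is $\id+\nabla\varphi_t+O((\epsilon\log\lambda)^2/\lambda)$, and the flow around the whole triangle is
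$$
\id+{\cal L}(D^2V\,\nabla U)+O\bigl((\epsilon\log\lambda)^3/\lambda\bigr),
$$
uniformly on $\T$.
\end{lemma}

\begin{proof}
Replace $\varphi$ by $x\varphi$ and expand in $x$. Since $N(\Delta U)+N(\Delta V)\lesssim\epsilon\log\lambda$, Lemma \ref{lem::short}(ii) bounds the Taylor remainders as stated. The velocity is $x\nabla\dot\varphi_t$ plus higher order terms, all of which are gradients. So the first order displacement is $\nabla\varphi_t$. Up to a gradient, the second order displacement around the triangle is
$$
\int D^2\dot\varphi_t\,\nabla\varphi_t\,dt=\tfrac12(D^2V\,\nabla U-D^2U\,\nabla V)=D^2V\,\nabla U-\tfrac12\nabla(\nabla U\cdot\nabla V).
$$
The flow around the triangle preserves Lebesgue measure and has no first order term. Hence its second order term is divergence-free.
\end{proof}

\subsection{Approximation and Identification}

Let $p\in{\cal P}$. Put $m=\lceil\lambda^{\beta+1}\rceil$, $a_j=j/m$ and $I_j=(a_{j-1},a_j]$, with $0$ included in $I_1$. Suppose that $q_1,\ldots,q_m$ are trigonometric polynomials of degree at most $2\lambda$ and integral one, and that
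$$
\|q_j-p_{a_j}\|_{-1}\lesssim1/m.
$$
The family that equals $q_j$ at $a_j$, is linear in between, and is constant on $I_1$ is called a {\em $\lambda$-approximation} of $p$. An example is $q_j=K_\lambda*p_{a_j}$. Every $\lambda$-approximation is regular. Indeed, treating frequencies below and above $\lambda$ separately gives $\|q_j\|_\beta\lesssim1$ and $\|q_j-p_{a_j}\|_\infty\lesssim\lambda^{-\beta}$, and (\ref{eq::lip}) gives $\|q_{j+1}-q_j\|_{-1}\lesssim1/m$.

\begin{lemma}\label{lem::approx}
For each $p\in{\cal P}$ there are maps $\Phi_{a,b}$ such that every $\lambda$-approximation $q$ satisfies
$$
d_\infty(\Phi^q,\Phi)\lesssim\lambda^{-\beta}\log^3\lambda.
$$
These maps are continuous in $(a,b)$ and uniformly Lipschitz in $y$. They push $P_a$ to $P_b$, and they satisfy $\Phi_{t,b}\circ\Phi_{a,t}=\Phi_{a,b}$ and
\begin{equation}\label{eq::germ}
\|\Phi_{a,b}-\id-G_{p_a}(p_b-p_a)\|_{L^2}\lesssim|a-b|^{2\alpha}.
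\end{equation}
\end{lemma}

\begin{proof}
Let $q^0$ be a $\lambda$-approximation and $q^1$ a $\lambda'$-approximation, with $\lambda\le\lambda'\le2\lambda$. The family $q=(1-\theta)q^0+\theta q^1$ is regular for $\theta\in[0,1]$. Put $v=G_q\partial_tq$ and $\xi=G_q\partial_\theta q$, where $t$ is the dose. Since $\|\partial_tq\|_{-1}\lesssim1$ and $\|\partial_\theta q\|_{-1}\lesssim\lambda^{-\beta-1}$, Lemma \ref{lem::short}(i) gives
\begin{equation}\label{eq::vxi}
|v|_{5/2}\lesssim\log\lambda,\qquad|\xi|_{5/2}\lesssim\lambda^{-\beta-1}\log\lambda.
\end{equation}
Let $y_t=\Phi^q_{a,t}(y)$ and $Z_t=\partial_\theta y_t-\xi_t(y_t)$. Then $Z_a=-\xi_a(y)$ and
$$
\dot Z_t=Dv_t(y_t)Z_t+R_t(y_t),\qquad R=\partial_\theta v-\partial_t\xi+Dv\,\xi-D\xi\,v.
$$
By Duhamel's formula and Lemma \ref{lem::long}, $|\partial_\theta y_b|\lesssim\sup_t(\|\xi_t\|_\infty+\|R_t\|_\infty)$.

For smooth $f$ we have $\partial_t\int fq=\int(v\cdot\nabla f)q$ and $\partial_\theta\int fq=\int(\xi\cdot\nabla f)q$. Equality of the mixed derivatives gives $\dv(qR)=0$. Put $w=-2D\xi\,v$. Since $Dv$ and $D\xi$ are symmetric, $R-w=\partial_\theta v-\partial_t\xi+\nabla(\xi\cdot v)$, which is a gradient. Therefore $R=w+G_q\dv(qw)$. By (\ref{eq::vxi}) and Lemma \ref{lem::short}(i), $\|R\|_\infty\lesssim\lambda^{-\beta}\log^3\lambda$.

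Integrating over $\theta$ bounds $d_\infty(\Phi^{q^0},\Phi^{q^1})$ by the same quantity. Summing over dyadic frequencies gives the limit $\Phi$ and the stated rate. The other properties pass to the limit from Lemma \ref{lem::long}. For (\ref{eq::germ}) we use that $G_{q_a}(q_b-q_a)\to G_{p_a}(p_b-p_a)$ in $L^2$ when $q\to p$ uniformly.
\end{proof}

Before estimating $\Phi$ we check that it is the intended target.

\begin{lemma}\label{lem::ident}
Assume (A3) and $p\in{\cal P}$. Let $J_*$ be the law of $(\Phi_{0,a}(Y_0):0\le a\le1)$, where $Y_0\sim P_0$. Then $J_*\in{\cal J}$, and every $J\in{\cal J}$ satisfies
$$
\E_J\sup_{a,b}|Y(b)-\Phi_{a,b}(Y(a))|^2\lesssim\psi(J)-\psi(J_*).
$$
Hence $J_*$ is the conservative law and $Y_*(b)=\Phi_{A,b}(Y)$.
\end{lemma}

\begin{proof}
A curve that is $L$-Lipschitz in $W_2$ solves the continuity equation with a velocity of norm at most $L$ in $L^2(P_a)$ (Ambrosio et al., 2005, Theorem 8.3.1). So $a\mapsto p_a$ is Lipschitz in $H^{-1}$, and $v_a=G_{p_a}\partial_ap_a$ exists in $L^2$ for almost every $a$. By (\ref{eq::germ}), the quotient $(\Phi_{a,a+h}-\id)/h$ is bounded in $L^2$, and it converges to $v_a$ for almost every $a$. Hence under $J_*$ the curve is Lipschitz in quadratic mean with derivative $v_a(Y(a))$. Its paths are continuous, so $J_*\in{\cal J}$.

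Now let $\psi(J)<\infty$. Differentiating $\E f(Y(a))$ shows that, for almost every $a$, the variable $Y'(a)-v_a(Y(a))$ is orthogonal to $\nabla f(Y(a))$ for all smooth $f$. It is therefore orthogonal to $v_a(Y(a))$, and
$$
\psi(J)-\psi(J_*)=\int\E|Y'(a)-v_a(Y(a))|^2\,d\Pi(a).
$$
Put $Z(a)=\Phi_{a,0}(Y(a))$. The maps are Lipschitz, so
$$
|Z(a+h)-Z(a)|\lesssim|Y(a+h)-\Phi_{a,a+h}(Y(a))|.
$$
Thus $Z$ is absolutely continuous in quadratic mean, and $\E|Z'(a)|^2\lesssim\E|Y'(a)-v_a(Y(a))|^2$. Since $Z$ has continuous paths and $\Pi$ has density at least $1/L$, we get $\E\sup_{a,b}|Z(b)-Z(a)|^2\lesssim\psi(J)-\psi(J_*)$. Apply the Lipschitz map $\Phi_{0,b}$ to $Z(b)$ and $Z(a)$.
\end{proof}

\section{Inference}\label{section::inference}

{\bf The Counterfactual Densities.}
Let $\hat\pi(a|x)$ and $\hat p(y|x,a)$ be nuisance estimates built from separate data. We treat them as fixed and assume:

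\smallskip\noindent
{\bf (N)} $\hat\pi\ge1/L$, each $\hat p(\cdot|x,a)$ is a density bounded by $L$, and $\sup_a\|{\cal B}_a\|_{-1}\le Ln^{-2/5}$, where
$$
{\cal B}_a=\int\Bigl\{\frac{\pi(a|x)}{\hat\pi(a|x)}-1\Bigr\}\bigl\{P(\cdot|x,a)-\hat p(\cdot|x,a)\bigr\}\,dP(x).
$$
This is a condition on the product of the two errors. If $\pi$ is known, it holds with $\hat\pi=\pi$ and $\hat p\equiv1$.

Split the sample in half. Let $\check p_a$ be the average of $\hat p(\cdot|X_i,a)$ over the first half. Draw $n'\sim{\rm Poisson}(n/4)$ and keep the first $n'$ observations of the second half; this makes the dose bins independent. Following the doubly robust construction of Kennedy et al.\ (2017), put
\begin{equation}\label{eq::phat}
\hat p_j=K_\lambda*\Biggl[m\int_{I_j}\check p_a\,da+\frac{4m}n\sum_{i\le n'}\frac{I(A_i\in I_j)}{\hat\pi(A_i|X_i)}\bigl\{\delta_{Y_i}-\hat p(\cdot|X_i,A_i)\bigr\}\Biggr].
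\end{equation}
We use two frequencies,
$$
\lambda=n^{2/(5\beta+2k+1)},\qquad\lambda_0=n^{1/(3\beta+k+1)}\le\lambda.
$$
The symbol $\hat p_j$ refers to $\lambda$. Let $\tilde p_a$ be the estimate (\ref{eq::phat}) for the bin containing $a$ when we use $\lambda_0$ and $\lceil\lambda_0^{\beta+1}\rceil$ bins. Thus $\tilde p_a$ is tuned to estimate $P_a$, while $\hat p_j$ is undersmoothed in both the dose and the outcome.

{\bf The Curve.}
For $a\le b$ with $a\in I_i$ and $b\in I_l$, define
$$
\hat\Phi_{a,b}=T(\hat p_l,\tilde p_b)\circ T(\hat p_{l-1},\hat p_l)\circ\cdots\circ T(\hat p_i,\hat p_{i+1})\circ T(\tilde p_a,\hat p_i),\qquad\hat\Phi_{b,a}=\hat\Phi_{a,b}^{-1}.
$$
If some density estimate is not positive, or $n'$ exceeds the size of the second half, set $\hat\Phi=\id$. The estimated curve $\hat Y_*(b)=\hat\Phi_{A,b}(Y)$ passes through the observed point.

\begin{theorem}\label{thm::upper}
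Let $k\ge2$ and $\beta>1$. Under (A1)--(A3), (S1), (S2) and (N), with probability at least $1-C/n$,
$$
d_\infty(\hat\Phi,\Phi)\le Cr_n\log^4n,
$$
where $C=C(\beta,k,L)$. In particular $\E\,d_\infty(\hat\Phi,\Phi)\lesssim r_n\log^4n$.
\end{theorem}

\begin{proof}
We may take $n$ large. We may also suppose that the second half is infinite, since this changes the estimator with exponentially small probability.

{\em Step 1. The densities.} Given the first half,
$$
\E\hat p_j=K_\lambda*m\int_{I_j}(p_a+{\cal B}_a+\check p_a-\E\check p_a)\,da.
$$
The sup norm of a trigonometric polynomial of degree $O(\lambda)$ is comparable to its maximum over a grid of $O(\lambda^k)$ points. So by Hoeffding's inequality, with probability $1-O(1/n)$, the contribution of $\check p_a-\E\check p_a$ is $O(\sqrt{\log n/n})$ for all bins at both frequencies. Fix a first half for which this holds. Since $k\ge2$ we have $m\lesssim n^{2/5}$. Hence (\ref{eq::lip}) and (N) give $\|\E\hat p_j-p_{a_j}\|_{-1}\lesssim1/m$.

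The $\hat p_j$ are now independent. Consider $k_i*(\hat p_j-\E\hat p_j)(y)$, which vanishes unless $2^i\lesssim\lambda$. It is a centered Poisson sum whose terms and variance are both $O(m2^{ik}/n)$. Since $m\lambda^k\log n/n\to0$, Bernstein's inequality bounds it by $C\sqrt{m2^{ik}\log n/n}$. Multiply by $2^{-i}$ and use $k\ge2$. We find that the event ${\cal E}_j$ on which
\begin{equation}\label{eq::noise}
\|\hat p_j-\E\hat p_j\|_{-1}\le C\lambda^{-1}\sqrt{m\lambda^k\log n/n}
\end{equation}
has probability at least $1-n^{-4}$. The same argument at $\lambda_0$ shows that, with probability $1-O(1/n)$,
\begin{equation}\label{eq::ends}
\sup_a\|\tilde p_a-p_a\|_{-1}\lesssim\lambda_0^{-\beta-1}\sqrt{\log n}.
\end{equation}
On these events all the density estimates are positive.

Condition on $\bigcap_j{\cal E}_j$, which preserves independence, and put $\bar p_j=\E[\hat p_j|{\cal E}_j]$. By Cauchy--Schwarz, $\|\bar p_j-\E\hat p_j\|_{-1}\lesssim m\lambda^kn^{-2}\le1/n$. So the $\bar p_j$ define a nonrandom $\lambda$-approximation. Let $\bar\Phi$ be its flow and $\Psi_j=\bar\Phi_{0,a_j}$. The errors $e_j=\hat p_j-\bar p_j$ are independent with mean zero. They satisfy $N(e_j)\le c_0\sigma$, and $N(\bar p_{j+1}-\bar p_j)\le c_0\delta$, where
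$$
\sigma=C\log\lambda\sqrt{m\lambda^k\log n/n}\asymp\lambda^{(1-3\beta)/4}\log^{3/2}n,\qquad\delta=C\lambda^{-\beta}\log\lambda.
$$

{\em Step 2. Reduction to loops.} Let $S_j=T(\bar p_j,\hat p_j)$, and let $H_j$ be the flow around the closed path
$$
\bar p_j\to\hat p_j\to\hat p_{j+1}\to\bar p_{j+1}\to\bar p_j.
$$
Writing composition as a product, put $\tilde H_j=\Psi_j^{-1}H_j\Psi_j$. Then $T(\hat p_j,\hat p_{j+1})=S_{j+1}\Psi_{j+1}\tilde H_j\Psi_j^{-1}S_j^{-1}$, and so
\begin{equation}\label{eq::telescope}
\hat\Phi_{a,b}=\bigl[T(\hat p_l,\tilde p_b)S_l\bigr]\ \Psi_l\,\bigl(\tilde H_{l-1}\cdots\tilde H_i\bigr)\,\Psi_i^{-1}\ \bigl[S_i^{-1}T(\tilde p_a,\hat p_i)\bigr].
\end{equation}
The first bracket is the identity if $\tilde p_b=\bar p_l$. Under (\ref{eq::ends}), $N(\tilde p_b-\bar p_l)\lesssim\lambda\lambda_0^{-\beta-1}\log^{3/2}n\to0$. By Lemma \ref{lem::short}(ii) and the mean value theorem, the bracket is within $C\lambda_0^{-\beta-1}\log^{3/2}n$ of the identity. So is the last bracket. It remains to bound the product of the $\tilde H_j$.

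{\em Step 3. One loop.} Put $u_1=e_j/\sigma$, $u_2=e_{j+1}/\sigma$ and $u_3=(\bar p_{j+1}-\bar p_j)/\delta$. Let $H_x$ be the flow around
$$
\bar p_j\ \to\ \bar p_j+x_1u_1\ \to\ \bar p_j+x_2u_2+x_3u_3\ \to\ \bar p_j+x_3u_3\ \to\ \bar p_j,
$$
and define
$$
F(x,z)=\lambda\,(\Psi_j^{-1}H_x\Psi_j)(z/\lambda)-z,\qquad F_j(z)=F((\sigma,\sigma,\delta),z).
$$
Thus $\id+F_j$ is $\tilde H_j$ in the variable $z$. By Lemmas \ref{lem::long} and \ref{lem::short}(ii), $F$ is bounded in $C^5$. If two of the $x_i$ vanish then the path retraces itself, and $F=0$. Write
\begin{equation}\label{eq::taylor}
F(x)=F(x_1,x_2,0)+\int_0^{x_3}\partial_3F(x_1,x_2,t)\,dt.
\end{equation}
The first term vanishes on both axes, and the integrand vanishes at $x_1=x_2=0$. Therefore
\begin{equation}\label{eq::size}
\|F_j\|_{C^2}\lesssim\sigma^2+\sigma\delta.
\end{equation}

The mean is much smaller. The map $F$ depends smoothly on the three trigonometric polynomials $x_iu_i$, so $\partial_1F(0,x_2,x_3)$ is linear in $u_1$. Now $u_1$ has mean zero and is independent of $u_2$, while $u_3$ and $\Psi_j$ are nonrandom. Hence $\partial_1\E F=0$ when $x_1=0$. Likewise $\partial_2\E F=0$ when $x_2=0$. Take expectations in (\ref{eq::taylor}). The first term now vanishes to second order on both axes, so it is $O(x_1^2x_2^2)$. The integrand is $O(x_1^2+x_2^2)$. The same holds after one derivative in $z$, and so
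\begin{equation}\label{eq::mean}
\|\E F_j\|_{C^1}\lesssim\sigma^4+\delta\sigma^2.
\end{equation}

{\em Step 4. Sums of loops.} Let $\Sigma_{il}=\sum_{i\le j<l}F_j$. The $F_j$ with even $j$ are independent, as are those with odd $j$. They are $\lambda$-periodic. Apply Hoeffding's inequality to $F_j$ and $DF_j$ on a grid of mesh $1/n$, and extend to all $z$ by (\ref{eq::size}). Together with (\ref{eq::mean}) this shows that, with probability $1-O(1/n)$, for all $i<l$,
\begin{equation}\label{eq::sums}
\|\Sigma_{il}\|_{C^1}\le\eta\sqrt{\frac{l-i}m},\qquad
\eta=C\Bigl\{(\sigma^2+\sigma\delta)\sqrt{m\log n}+m\sigma^4+m\delta\sigma^2\Bigr\}.
\end{equation}
Apart from logarithms, the three terms of $\eta$ are $\lambda^{1-\beta}$, $\lambda^{2(1-\beta)}$ and $\lambda^{3(1-\beta)/2}$. Since $\beta>1$, we get $\eta\lesssim\lambda^{1-\beta}\log^{7/2}n$ and $\eta\log m\to0$.

{\em Step 5. From sums to compositions.} Consider any orbit $z_{j+1}=z_j+F_j(z_j)$. Put
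$$
K=\max_{i<l}\frac{|z_l-z_i|}{\sqrt{(l-i)/m}},\qquad R_{il}=z_l-z_i-\Sigma_{il}(z_i).
$$
Then $R_{i,i+1}=0$. For $i<j<l$, (\ref{eq::sums}) gives
$$
|R_{il}-R_{ij}-R_{jl}|=|\Sigma_{jl}(z_j)-\Sigma_{jl}(z_i)|\le\eta K(l-i)/m.
$$
Repeated bisection yields $|R_{il}|\le\eta K\lceil\log_2m\rceil(l-i)/m$. Hence $K\le\eta+\eta K\lceil\log_2m\rceil$, and $K\le2\eta$. So every product $\tilde H_{l-1}\cdots\tilde H_i$ is uniformly within $2\eta/\lambda$ of the identity.

Return to (\ref{eq::telescope}). The maps $\Psi_l$ and $\Psi_i^{-1}$ are Lipschitz. Their product is $\bar\Phi_{a_i,a_l}$, which by (\ref{eq::vxi}) is within $C\log\lambda/m$ of $\bar\Phi_{a,b}$. With Lemma \ref{lem::approx} we conclude that, for $a\le b$,
$$
\|\hat\Phi_{a,b}-\Phi_{a,b}\|_\infty\lesssim\lambda_0^{-\beta-1}\log^{3/2}n+\eta/\lambda+\lambda^{-\beta}\log^3\lambda\lesssim r_n\log^4n.
$$
The bound for the inverse maps follows because $\Phi_{b,a}$ is Lipschitz.
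\end{proof}

\section{Lower Bounds}\label{section::lower}

Neither term of $r_n$ can be improved, even in a randomized experiment.

\begin{theorem}\label{thm::lower}
Let $k\ge2$ and $\beta>1$. Suppose that $A$ is uniform on $[0,1]$ and there are no confounders. There is $c>0$ such that, for all large $n$,
$$
\inf_{\hat\Phi}\ \sup_{p\in{\cal P}}\E\,d_1(\hat\Phi,\Phi)\ge c\,r_n.
$$
\end{theorem}

\begin{proof}
We use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Let targets $\Psi^\theta$ and data laws be indexed by $\theta\in\{0,1\}^d$. Suppose that $d_1(\Psi^\theta,\Psi^{\theta'})$ is at least $\tau$ times the fraction of coordinates in which $\theta$ and $\theta'$ differ. Suppose also that the laws at neighboring vertices are within $1/2$ in total variation. Then every estimator has maximum risk at least $\tau/8$.

{\em The family.} Let $U$ and $V$ be smooth, compactly supported in $(0,1)^k$, and equal to $z_1^2/2$ and $z_1z_2$ near the center. There $D^2V\,\nabla U=(0,z_1,0,\ldots,0)$, which has nonzero curl. So there is a smooth divergence-free field $h$, compactly supported in $(0,1)^k$, with $\int h\cdot D^2V\,\nabla U=1$.

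Let $\lambda$ be an integer, $m\asymp\lambda^{\beta+1}$ and $\epsilon=c_1\lambda^{-\beta}$, where $c_1$ is a small constant. Divide $\T$ into $\lambda^k$ cubes $Q_l$ with corners $y_l$. Put $U_l(y)=\epsilon\lambda^{-2}U(\lambda(y-y_l))$ and define $V_l$ likewise. As $a$ crosses $I_j$, let $\varphi_{l,a}$ move linearly through $0,U_l,V_l,0,0$ in four equal steps. For an array $s_{jl}\in\{-1,0,1\}$ define
$$
\varphi^s_a=\sum_ls_{jl}\varphi_{l,a}\quad(a\in I_j),\qquad p^s_a=1-\Delta\varphi^s_a.
$$
Condition (S1) holds because $\|\Delta\varphi^s_a\|_\beta\lesssim c_1$. These densities are transported by the field $\nabla\partial_a\varphi^s_a/p^s_a$, which is bounded by $Cm\epsilon/\lambda\lesssim c_1$. This gives (S2).

{\em The second term.} Take $\lambda=\lceil n^{2/(5\beta+2k+1)}\rceil$ and $s_{jl}=\theta_l\zeta_{jl}$, where $\theta_l\in\{0,1\}$ and the $\zeta_{jl}$ are independent random signs. The cubes are disjoint. So by Lemma \ref{lem::loop}, whatever the signs, the flow across each $I_j$ is
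$$
\id+R_\theta+O\bigl((\epsilon\log\lambda)^3/\lambda\bigr),\qquad R_\theta={\cal L}\Bigl(\sum_l\theta_l\,D^2V_l\,\nabla U_l\Bigr).
$$
By Lemma \ref{lem::short}(i), $\lambda\|R_\theta\|_\infty+\|DR_\theta\|_\infty\lesssim\epsilon^2\log\lambda$. Thus the complete loops move a point by $O(m\epsilon^2\log\lambda/\lambda)$ in total, and an incomplete loop moves it by $O(\epsilon/\lambda)$. Put $\Psi^\theta_{a,b}=\id+(b-a)mR_\theta$. Summing the displacements, with $R_\theta$ evaluated at the starting point, gives
$$
d_\infty(\Phi^{p^s},\Psi^\theta)\lesssim\frac{\epsilon+m(\epsilon\log\lambda)^3+(m\epsilon^2\log\lambda)^2}{\lambda}=o(\lambda^{-\beta}).
$$
The field $h(\lambda(y-y_l))$ is orthogonal to gradients. Integrating against it gives
$$
\int_{Q_l}|R_\theta-R_{\theta'}|\gtrsim\epsilon^2\lambda^{-1-k}|\theta_l-\theta'_l|.
$$
So the $\Psi^\theta$ are separated with $\tau\asymp m\epsilon^2/\lambda\asymp c_1^2\lambda^{-\beta}$.

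Let the data law at $\theta$ be the mixture over the signs. Compare $\theta_l=0$ with $\theta_l=1$. By convexity we may fix the signs in the other cubes. The likelihood ratio of one observation is $1+\sum_j\zeta_{jl}f_j$, where $f_j(a,y)=-I(a\in I_j)\Delta\varphi_{l,a}(y)$. Under $\theta_l=0$, the $f_j$ have mean zero and disjoint supports, and $\omega_j=\E f_j^2\lesssim\epsilon^2/(m\lambda^k)$. With $\zeta'$ an independent copy of $\zeta$,
$$
1+\chi^2=\E\Bigl(1+\sum_j\zeta_{jl}\zeta'_{jl}\omega_j\Bigr)^n\le\exp\Bigl(\frac{n^2}2\sum_j\omega_j^2\Bigr)\le\exp\bigl(Cc_1^4n^2\lambda^{-5\beta-2k-1}\bigr)\le2.
$$
Assouad's lemma gives risk at least $c\lambda^{-\beta}$ for $\Psi^\theta$, and hence for $\Phi$.

{\em The first term.} Take $\lambda=\lceil n^{1/(3\beta+k+1)}\rceil$, replace $V$ by $0$, and index the hypercube by $s\in\{0,1\}^{m\lambda^k}$. Each loop now retraces itself, so the flow across each $I_j$ is the identity. By Lemma \ref{lem::loop},
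$$
\Phi^{p^s}_{a,b}=\id+\nabla\varphi^s_b-\nabla\varphi^s_a+o(\epsilon/\lambda).
$$
For half of the doses $a$ we have $\varphi^s_a=0$ for every $s$. Restricting the integral in $d_1$ to those doses shows that the leading terms are separated with $\tau\asymp\epsilon/\lambda$. For neighboring vertices, $1+\chi^2=(1+\omega_j)^n\le\exp(Cc_1^2n\lambda^{-3\beta-k-1})\le2$. So the risk is at least $c\lambda^{-\beta-1}$.
\end{proof}

In the last family the velocity is $\nabla\partial_a\varphi^s_a+o(1)$, and these fields are separated in $L^1$ with $\tau\asymp1$. Hence the velocity has no uniformly consistent estimator over ${\cal P}$, although its flow can be estimated at a polynomial rate.

{\bf The True Curve.}
The true law need not be conservative. Suppose that its differential effect exceeds the minimum by at most $\Gamma^2$, where $\Gamma\in[0,1]$ is a sensitivity parameter.

\begin{corollary}\label{cor::true}
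Assume the conditions of Theorem \ref{thm::upper}, and that the true law satisfies $\psi(J)\le\psi(J_*)+\Gamma^2$. For a new subject observed at $(A,Y)$,
$$
\E\sup_b|\hat Y_*(b)-Y(b)|\lesssim\Gamma+r_n\log^4n.
$$
For large $n$, every predictor has worst case error at least $c(\Gamma+r_n)$ over this model.
\end{corollary}

\begin{proof}
The upper bound combines Lemma \ref{lem::ident} and Theorem \ref{thm::upper}. The lower bound $cr_n$ is Theorem \ref{thm::lower} with $J=J_*$, since $(A,Y)$ has density bounded below. For the bound $c\Gamma$, let $Y_0$ be uniform and $Y(a)=Y_0\pm(\Gamma a,0,\ldots,0)$. Both choices satisfy the constraint and give the same law for the data. The two curves through an observed point are at least $\Gamma/2$ apart at some dose.
\end{proof}

\section{Discrete Treatments}\label{section::discrete}

Many experiments assign only finitely many doses. The target is still the flow $\Phi$ of the whole family. With $M$ equally spaced doses, each marginal is determined to within $O(1/M)$. The curve is determined less well.

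\begin{theorem}\label{thm::design}
Let $k\ge2$ and $\beta>1$. Suppose that $A$ is uniform on $\{1/M,2/M,\ldots,1\}$ and there are no confounders. For large $n$ and every $M$, the minimax risk over ${\cal P}$, in either $d_1$ or $d_\infty$, lies between
$$
c\bigl(r_n+M^{-\beta/(\beta+1)}\bigr)\qquad\text{and}\qquad C\bigl(r_n+M^{-\beta/(\beta+1)}\bigr)\log^4n.
$$
\end{theorem}

\begin{proof}
For the upper bound we may take $M$ large. Replace $\lambda$ and $\lambda_0$ by their minima with $M^{1/(\beta+1)}$. Then $m\le M$ and $P(A\in I_j)\asymp1/m$. In (\ref{eq::phat}) take $\hat p(\cdot|x,a)\equiv1$ and replace $m/\hat\pi$ by $1/P(A\in I_j)$. The bias is again $O(1/m)$ and (\ref{eq::noise}) is unchanged. Up to constants, the right side of (\ref{eq::noise}) and the quantities $\sigma$, $\eta$ and $\eta/\lambda$ increase with $\lambda$ for fixed $n$. So Steps 3--5 hold with the same bounds. If $\lambda_0$ is reduced then $\lambda=\lambda_0$ and $N(\tilde p_b-\bar p_l)\lesssim\sigma$, so Step 2 holds too. Only the approximation error $\lambda^{-\beta}\log^3\lambda$ increases, and it gives the new term.

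For the lower bound use the first hypercube in the proof of Theorem \ref{thm::lower}, with $m$ a large fixed multiple of $M$ and $\lambda=\lceil m^{1/(\beta+1)}\rceil$. Every family is uniform at every assigned dose. Thus $\theta\equiv0$ and $\theta\equiv1$ give the same data, while their flows are $cM^{-\beta/(\beta+1)}$ apart in $d_1$. Finally, the two $\chi^2$ bounds in that proof use only $P(A\in I_j)\lesssim1/m$, which holds when $m\le M$. When $m>M$, the corresponding term of $r_n$ is $O(M^{-\beta/(\beta+1)})$.
\end{proof}

So about $r_n^{-(\beta+1)/\beta}$ doses are needed to attain the rate $r_n$. For $k=2$ and $1<\beta\le5$ this is $n^{2/5}$ doses, whereas $n^{1/3}$ suffice for the marginals.

\section{Conclusion}\label{section::conclusion}

For a real outcome, the conservative counterfactual at a given dose depends on two marginals. For a multivariate outcome it also depends on the small loops that the marginals make between the two doses. Under (S1) and (S2) with $1<\beta<2+\sqrt{2k+5}$, these loops determine the minimax rate. They call for less smoothing, and more dose levels, than the marginals do.

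Our bounds differ by a logarithmic factor, and the estimator uses the value of $\beta$. We have not treated outcome spaces with a boundary, or the case $\beta=1$. Condition (N) is sufficient, and we do not know the rate when it fails.

\section*{Appendix: Rough Densities}

The exponent in (\ref{eq::rate}) tends to $1/(k+3)$ as $\beta$ decreases to $1$. Below $1$ it drops to zero. To show this we use loops to imitate a cascade of ever finer mixing steps, an idea that goes back to Aizenman (1978) and Depauw (2003) for divergence-free fields.

\begin{theorem}
Let $k\ge2$ and $0<\beta<1$. Suppose that $A$ is uniform on $[0,1]$ and there are no confounders. Let ${\cal P}_0$ consist of the members of ${\cal P}$ that are smooth in $y$ and piecewise linear in $a$. There is $c>0$ such that $\inf_{\hat\Phi}\sup_{p\in{\cal P}_0}\E\,d_1(\hat\Phi,\Phi^p)\ge c$ for every $n$.
\end{theorem}

\begin{proof}
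Let $\lambda_j=2^{j^2}$. Write $y^{(j)}$ for $y_1$ when $j$ is odd and $y_2$ when $j$ is even, and let $e^{(j)}$ be the corresponding unit vector. We describe stage $j$, in which $\lambda=\lambda_{j+1}$ and $j$ is large.

Let $f_j$ be the fractional part of $\lambda_jy^{(j)}$, mollified at scale $1/\lambda$ by an even, compactly supported kernel. Then $|f_j|_8\lesssim1$, and mollification changes the function only on a set of measure $O(\lambda_j/\lambda)$. Put $\vartheta=2\pi\lambda y^{(j-1)}$. Run the triangle (\ref{eq::triangle}) twice, with
$$
(U,V)=\epsilon\lambda^{-2}(f_j\cos\vartheta,\ \sin\vartheta)\qquad\text{and then}\qquad(U,V)=\epsilon\lambda^{-2}(-f_j\sin\vartheta,\ \cos\vartheta).
$$
The two fields $D^2V\,\nabla U$ sum to $8\pi^3\epsilon^2\lambda^{-1}f_je^{(j-1)}$, which is divergence-free. Lemma \ref{lem::loop} does not involve $\beta$, and it shows that this is the displacement up to $O((\epsilon\log\lambda)^3/\lambda)$.

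Repeat the pair $n_j$ times. Choose $n_j$ and $\epsilon\asymp c_1\lambda^{-\beta}$ so that $8\pi^3n_j\epsilon^2/\lambda=1/\lambda_{j-1}$. The coordinate $y^{(j)}$ moves by $O(\epsilon\log^3\lambda/\lambda_{j-1})$ in total, and $f_j$ has Lipschitz constant $O(\lambda)$. So the flow $H_j$ of the stage satisfies
$$
\|H_j-\id-f_je^{(j-1)}/\lambda_{j-1}\|_\infty\lesssim\epsilon\lambda\log^3\lambda/\lambda_{j-1}^2=o(1/\lambda).
$$
Condition (S1) holds for small $c_1$. Condition (S2) holds if the stage occupies a dose interval of length $\tau_j=Cn_j\epsilon/\lambda\asymp\lambda_{j+1}^\beta/\lambda_{j-1}$. These lengths are summable because $\beta<1$.

Fix a large $j_0$ and let $E_j(y)=\exp(2\pi i\sum_{l=j_0}^j\lambda_ly^{(l)})$. The last display gives $\|E_{j-1}\circ H_j-E_j\|_{L^1}\lesssim4^{-j}$. Each $H_j$ preserves Lebesgue measure, so these errors add. Hence $F_l=H_{j_0+1}\circ\cdots\circ H_l$ satisfies $\|E_{j_0}\circ F_l-E_l\|_{L^1}\le1/2$. But $\|E_{l+1}-E_l\|_{L^1}=4/\pi$, and therefore
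$$
\int|F_{l+1}-F_l|\ge\frac{4/\pi-1}{2\pi\lambda_{j_0}}\qquad\text{for all }l>j_0.
$$

Let $t_j=1/2+\sum_{i>j}\tau_i$, with $j_0$ so large that $t_{j_0}\le3/4$. Let $p^l\in{\cal P}_0$ run stage $j$ on $[t_j,t_{j-1}]$ for $j_0<j\le l$, and be uniform at all other doses. Its flow from any $a\le1/2$ to any $b\ge3/4$ is $F_l$. So the flows of $p^l$ and $p^{l+1}$ are a fixed distance apart in $d_1$. The two families differ only on an interval of length $\tau_{l+1}$, so the laws of the data are within $n\tau_{l+1}$ in total variation. Let $l\to\infty$ and apply the two-point bound.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aizenman, M. (1978). On vector fields as generators of flows: a counterexample to Nelson's conjecture. {\em Ann. Math.} 107.

Ambrosio, L., Gigli, N. and Savar\'e, G. (2005). {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.

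Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). {\em Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). Conservative inference for counterfactuals. arXiv:2310.12757.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. {\em Sankhy\=a A} 50.

Blickhan, T., Berman, J., Stuart, A. and Peherstorfer, B. (2025). DICE: discrete inverse continuity equation for learning population dynamics. arXiv:2507.05107.

Boubel, C. and Juillet, N. (2021). On absolutely continuous curves in the Wasserstein space over $\R$ and their representation by an optimal Markov process. arXiv:2105.02495.

Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. {\em Stochastic Process. Appl.} 126.

De Lara, L. and Ganassali, L. (2025). What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.

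Depauw, N. (2003). Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan. {\em C. R. Math.} 337.

Gilbarg, D. and Trudinger, N. (2001). {\em Elliptic Partial Differential Equations of Second Order}. Springer.

Gubinelli, M. (2004). Controlling rough paths. {\em J. Funct. Anal.} 216.

H\"utter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. {\em Ann. Statist.} 49.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. {\em Ann. Statist.} 52.

Kennedy, E., Ma, Z., McHugh, M. and Small, D. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. {\em J. R. Stat. Soc. B} 79.

Lavenant, H., Zhang, S., Kim, Y.-H. and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. {\em Ann. Appl. Probab.} 34.

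{\em Learning near-identity transport from unlabelled particle snapshots} (2026). arXiv:2612.34155.

Lisini, S. (2007). Characterization of absolutely continuous curves in Wasserstein spaces. {\em Calc. Var.} 28.

Lott, J. (2008). Some geometric calculations on Wasserstein space. {\em Comm. Math. Phys.} 277.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. {\em Ann. Statist.} 52.

{\em Minimax estimation of velocity fields from snapshots and trajectories} (2026). arXiv:2612.36014.

Moser, J. (1965). On the volume elements on a manifold. {\em Trans. Amer. Math. Soc.} 120.

Neklyudov, K., Brekelmans, R., Severo, D. and Makhzani, A. (2023). Action matching: learning stochastic dynamics from samples. {\em ICML}.

Otto, F. (2001). The geometry of dissipative evolution equations: the porous medium equation. {\em Comm. Partial Differential Equations} 26.

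Schiebinger, G. et al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. {\em Cell} 176.

Tsybakov, A. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

Yao, R., Nitanda, A., Chen, X. and Yang, Y. (2025). Learning density evolution from snapshot data. arXiv:2502.17738.

Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. {\em Acta Math.} 67.

\endgroup
\end{document}
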